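# The Worst-Case Cost of Learning Prompt Mixtures under Best-of-N and Majority Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-aware prompt optimization trains a prompt under the aggregation rule that will be deployed. However, the $N$ aggregated calls need not share a prompt, and a mixture of prompts can be much better than any single one. We study how many training queries are needed to learn the best mixture of $P$ prompts to within $\varepsilon$, when each query receives at most $B$ calls and $N\le B\le NP$. For Majority Voting with a fixed number of answers, large $N$, and $e^{-c\min(N,P)}\le\varepsilon\le N^{-1/3}$, we prove that the worst-case number is

$$\bigl(1+\sqrt{P/B}\bigr)^{\Theta\left(\sqrt{N\log(1/\varepsilon)}\right)},$$

up to factors polynomial in $1/\varepsilon$ and $\log P$. In particular, suppose that $P\le N\le\mathrm{poly}(P)$ and that $\varepsilon$ is inverse polynomial in this range. Then training at the deployment scale $B=N$ takes $\exp(\Theta(\sqrt{P\log P}))$ queries, and polynomially many queries suffice exactly when $B=\Omega(NP/\log P)$. For suitable $N\le P$, the cost at $B=N$ is superpolynomial even at constant error. For Best-of-N, when the selection score is also the objective, $\Theta(P/\varepsilon^2)$ queries are necessary and sufficient at $B=N$, the same as for choosing one prompt.

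## 1 Introduction

The quality of a prompt depends on how the outputs of a large language model (LLM) are aggregated. Mahmud et al. (2025) formalize this as Inference-Aware Prompt Optimization (IAPO), for Best-of-N sampling (BoN) and Majority Voting (MV). Their learner draws a query, runs a candidate configuration on it, and scores the outputs. Each configuration sends all of its calls to one prompt.

This restriction can be costly, because different prompts fail on different queries. Spreading calls over several configurations gives substantial gains under both rules (K. Zhang et al. 2024; Komiyama et al. 2025). Those methods, however, train by sampling every configuration many times on every training query. A training query can then cost $P$ times as much as a deployed one, which rules out learning on live traffic within the serving budget. This raises a basic question about inference-aware training: *is training at the deployment scale enough to learn how the deployed calls should be spent?*

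We show that the answer depends on the aggregation rule. For MV with a fixed number of answers and small error, we determine the trade-off between calls per query and number of queries, up to constants in the exponent (Theorem 1). The lower bound holds for adaptive learners with unlimited computation, whatever strategy they deploy. A non-adaptive learner attains it. We also construct instances on which the best mixture is almost always correct, while deployment-scale training on polynomially many queries is asymptotically no better than guessing (Theorem 2). For BoN, we give an online algorithm with regret $14\sqrt{PT}$ against the best mixture, for every $N$ and every sequence of $T$ queries (Theorem 3).

The table gives the worst-case number of queries at the deployment scale. It assumes a fixed number of answers, $P\le N\le\mathrm{poly}(P)$, and $\varepsilon=N^{-a}$ for a fixed $a\ge1/3$.

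| Rule | Best single prompt | Best mixture |
|---|---|---|
| BoN | $\Theta(P/\varepsilon^2)$ | $\Theta(P/\varepsilon^2)$ |
| MV | $O(P/\varepsilon^2)$ | $\exp(\Theta(\sqrt{P\log P}))$ |

## 2 Related Work

Shi et al. (2024) treat prompt selection as best-arm identification, and Mahmud et al. (2025) add inference scales and user contexts. At a fixed scale and context, choosing one prompt is a $P$-armed bandit problem, so $O(P/\varepsilon^2)$ queries suffice under either rule (Audibert and Bubeck 2009).

Several works combine configurations. K. Zhang et al. (2024) optimize mixed allocations for pass@$N$ and note that the relaxed problem is convex. Neoh et al. (2026) give greedy guarantees for selecting ensembles under coverage objectives. Komiyama et al. (2025) vote over a random mixture of models, which is the policy class we use, and observe that its accuracy is not concave. Z. Zhang and Amini (2026) develop a minimax theory for learning these weights when each model is sampled on each training question. In our setting the learner must decide how to divide a limited number of calls.

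The closest result for BoN is due to Pasteris et al. (2024). They show that an expected maximum is concave in the sampling distribution and obtain regret $O(\sqrt{N(P+N)T\log P})$ from observing only the maximum. We use the same concavity. BoN also observes the individual scores, and these let us remove the logarithm and all dependence on $N$. The leave-one-out credit in our algorithm appears in policy gradients for inference-time objectives (Tang et al. 2025), and the square-root potential is that of Audibert and Bubeck (2009).

Our lower bounds are related to learning from partially observed attributes (Ben-David and Dichterman 1998; Bullins et al. 2016). In our model, though, the learner has enough calls to run any candidate in full. We borrow two ideas from hardness results for halfspaces: the correlation of majority with parity (Kalai et al. 2008), and the use of monomials as features (Diakonikolas and Kane 2022). The polynomial used for Theorem 2 comes from Aspnes et al. (1994).

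Finally, our upper bound extrapolates from a small sample to a larger one. Such estimates are known for unseen species (Orlitsky et al. 2016) and for pass@$N$ (arXiv:2612.08876), and Lemma 3 is a version for $m$ answers. The new step is to combine extrapolation with a random allocation that serves all mixtures at once, and to prove that the resulting exponent is optimal.

## 3 Inference-Aware Prompt Mixing

### Problem Formulation

A query $x$ specifies an output distribution for each prompt $p\in[P]$. A *call* draws one output, and calls are independent given $x$. An *instance* is a distribution over queries.

We fix the deployment scale $N$ and the user context. A *mixture* is a point $\mu$ of the simplex $\Delta_P$. To deploy it, we draw $N$ prompts independently from $\mu$, make one call for each draw, and aggregate the outputs. Its expected utility is $Q_x(\mu)$ on query $x$ and $Q(\mu)=\mathbb E_xQ_x(\mu)$ overall. The vertices of $\Delta_P$ are the IAPO arms of scale $N$.

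**Majority Voting.** A call returns one of $m\ge2$ answers, and each query has a gold answer. MV returns a most frequent answer, breaking ties uniformly. Its utility is $1$ if this is the gold answer and $0$ otherwise.

**Best-of-N.** A call returns a score $r\in[0,1]$ and a cost $\kappa\in[0,1/N]$, both already weighted by the context. The utility is $\max_i r_i-\sum_i\kappa_i$.

### Training Protocol

A learner receives $n$ independent queries and makes at most $B$ calls on each. It may choose calls adaptively and return to earlier queries. It sees all outputs and all gold answers, and has no other information about a query. The IAPO protocol, which draws a fresh query for each pull, corresponds to $B=N$.

For $\alpha\in\{\mathrm{MV},\mathrm{BoN}\}$, let $n_\alpha(B,\varepsilon)$ be the least positive $n$ for which some learner returns a mixture $\hat\mu$ satisfying

$$\max_\mu Q(\mu)-\mathbb E\,Q(\hat\mu)\le\varepsilon$$

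on every instance.

Our MV lower bounds allow the learner to return an arbitrary *strategy* in place of a mixture. A strategy is any procedure that makes any number of calls on a fresh query and then answers without seeing the gold answer.

### Motivating Examples

Take three equally likely query types and three prompts, where prompt $i$ is always wrong on type $i$ and always right otherwise. Under MV, each prompt has accuracy $2/3$, while the accuracy of the uniform mixture tends to $1$ as $N$ grows.

Under BoN with no costs, take $P$ equally likely types, where prompt $i$ solves only type $i$. Each prompt has value $1/P$, while the uniform mixture has value $1-(1-1/P)^N$.

## 4 Learning Mixtures under Majority Voting

Logarithms are natural, and all proofs are in the appendices. Write

$$\ell=\log(1/\varepsilon),\qquad d=\min(N,P),\qquad \Lambda=\sqrt{N\ell}\,\log\bigl(1+\sqrt{P/B}\bigr).$$

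**Theorem 1 (Query complexity of MV).** *There are absolute constants $c,C>0$ with the following property. If $N\ge C$, $N\le B\le NP$, $\varepsilon\le N^{-1/3}$ and $m\ell\le cd$, then*

$$\varepsilon\,e^{c\Lambda}\ \le\ n_{\mathrm{MV}}(B,\varepsilon)\ \le\ \varepsilon^{-C}(\log P)\,e^{C\sqrt m\,\Lambda}.$$

*The lower bound uses only two answers and holds for learners that return arbitrary strategies.*

When $P\le B$, we have $\Lambda=\Theta(\sqrt{NP\ell/B})$. This gives the following consequence.

**Corollary 1 (Required training scale).** *Fix $m\ge 2$ and $a\ge1/3$. Let $P\to\infty$ with $P\le N\le P^{O(1)}$ and $\varepsilon=N^{-a}$. Then*

$$n_{\mathrm{MV}}(N,\varepsilon)=\exp\bigl(\Theta(\sqrt{P\log P})\bigr).$$

*For $N\le B\le NP$, the number $n_{\mathrm{MV}}(B,\varepsilon)$ is polynomial in $P$ if and only if $B=\Omega(NP/\log P)$.*

Thus a learner with a polynomial worst-case guarantee cannot save more than a logarithmic factor per query over running every prompt at full scale.

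**Hard Instances.** We hide a set of $k$ prompts. On each query, every prompt has a random bias $\pm\delta$, and the gold answer is the parity of the signs on the hidden set. Voting over that set gains more than $\varepsilon$ for $k$ up to order $\delta\sqrt{N\ell}$. A training query is informative only if the learner resolves all $k$ hidden signs on that same query. We bound the average information by $(eB\delta^2/P)^k$, however the calls are chosen.

**Random Allocation.** Relabel the answers of each training query so that the gold answer is symbol $1$. Put

$$k=\Bigl\lceil20\sqrt{m\ell N\max(1,B/P)}\Bigr\rceil.\tag{1}$$

Lemma 3 supplies a function $h$ of $k$ answers whose mean approximates the accuracy of $N$ votes.

An *allocation* is a vector $b\in\mathbb Z_{\ge0}^P$ with sum $B$. It *covers* a tuple $\mathbf p\in[P]^k$ if each prompt $p$ occurs in $\mathbf p$ at most $b_p$ times. A uniformly random allocation covers every tuple with the same probability,

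$$q=\binom{B-k+P-1}{P-1}\Big/\binom{B+P-1}{P-1}.\tag{2}$$

> **Algorithm 1: Random Allocation with Extrapolation**
>
> 1. For each training query, draw a uniformly random allocation $b$ and call each prompt $p$ exactly $b_p$ times.
> 2. For each covered tuple $\mathbf p$, assign the $j$-th call of prompt $p$ to the $j$-th occurrence of $p$. Record $h/q$, evaluated on the assigned answers. Record $0$ for uncovered tuples.
> 3. Let $\hat H(\mathbf p)$ be the average record over the training queries.
> 4. Return a maximizer of $\hat Q(\mu)=\sum_{\mathbf p}\mu_{p_1}\cdots\mu_{p_k}\hat H(\mathbf p)$.

For $P\le B$, covering a tuple costs a factor $e^{O(kP/B)}$ and extrapolating costs a factor $e^{O(m\ell N/k)}$. The choice (1) balances the two.

The hard instances also limit learning during deployment.

**Corollary 2 (Online MV).** *There are absolute constants $c,C>0$ with the following property. Suppose a learner answers $T$ independent queries in sequence, makes at most $N$ calls on each, and sees each gold answer after responding. If $d\ge C$ and $T\le e^{c\sqrt d}$, then on some two-answer instance its expected regret against the best mixture is at least $cTd^{-1/4}$.*

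The gaps in Theorem 1 and Corollary 2 shrink as the problem grows. The next result shows that accepting a constant error does not restore polynomial learnability.

**Theorem 2 (Constant error).** *There is a sequence of pairs $N\le P$, both tending to infinity, with the following property. For every learner with $B=N$ and at most $P^{(\log P)^{0.49}}$ queries, there is a two-answer instance on which some mixture has MV accuracy $1-o(1)$, while the learner's strategy has expected accuracy at most $1/2+o(1)$.*

## 5 Learning Mixtures under Best-of-N

Under BoN, the deployed calls themselves give a good estimate of the gradient of $Q_x$. We credit each call with its lead over all other calls, plus its cost saving. Only one call can have a positive lead, so the total credit is bounded independently of $N$.

Assume $T\ge P$, and define

$$\Delta'=\{\mu\in\Delta_P:\mu_p\ge1/T\text{ for all }p\},\qquad D(u,v)=\sum_p\frac{(\sqrt{u_p}-\sqrt{v_p})^2}{\sqrt{v_p}}.$$

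> **Algorithm 2: Margin-Credit Ascent**
>
> Let $\eta=1/(4\sqrt T)$ and let $\mu_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Deploy $\mu_t$ on query $x_t$ and observe $(p_i,r_i,\kappa_i)$ for $i\le N$.
> 2. Set $a_i=\max_jr_j-\max_{j\ne i}r_j+1/N-\kappa_i$, where an empty maximum is $0$.
> 3. Set $g_{t,p}=\sum_{i:p_i=p}a_i/\mu_{t,p}$ and $\tilde\mu_p=(\mu_{t,p}^{-1/2}-\eta g_{t,p})^{-2}$.
> 4. Let $\mu_{t+1}$ minimize $D(\cdot,\tilde\mu)$ over $\Delta'$.

**Theorem 3 (Regret and query complexity of BoN).** *For every $N\ge1$, $T\ge P$ and fixed sequence $x_1,\dots,x_T$, Algorithm 2 satisfies*

$$\max_\mu\sum_tQ_{x_t}(\mu)-\mathbb E\sum_tQ_{x_t}(\mu_t)\le14\sqrt{PT}.$$

*Moreover, $n_{\mathrm{BoN}}(N,\varepsilon)=\Theta(P/\varepsilon^2)$ for $P\ge2$ and $\varepsilon\le1/64$, with absolute constants.*

**Remark.** The regret bound allows arbitrary drift in the queries and uses no calls beyond those that serve the user. The lower bound holds even when the best mixture is a single prompt.

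## 6 Conclusions and Future Work

BoN and MV admit the same bandit guarantee when one prompt is selected, but they separate once prompts can be mixed. Deployment-scale training learns BoN mixtures at the single-prompt rate. In the regime of Corollary 1, learning MV mixtures from polynomially many queries requires a training scale of order $P/\log P$ times the deployment scale.

The MV results are worst-case and asymptotic, and their constants are not optimized. Algorithm 1 bounds the number of queries and is not claimed to be computationally efficient. We have not determined the exact complexity at constant error or the optimal dependence on $m$. It would also be useful to find conditions on real prompt families that exclude the interactions in our hard instances.

## Appendix A: Proofs of Theorem 1 and Corollary 2

**The Instances.** Fix an odd $k\le P$ and $\delta\in(0,1]$. The answers are $\pm1$. Each query has a hidden uniform vector $\sigma\in\{\pm1\}^P$, and a call to prompt $p$ returns an answer with mean $\delta\sigma_p$.

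For a $k$-set $S\subseteq[P]$, put $\chi_S(\sigma)=\prod_{p\in S}\sigma_p$. In instance $I_S$, the gold answer is $y=(-1)^{(k-1)/2}\chi_S(\sigma)$. In the reference instance $I_0$, it is an independent uniform sign. We write $\operatorname{avg}_S$ for the average over all $k$-sets.

**Lemma 1.** *If $N$ is sufficiently large and $k\le\delta N/16$, then the uniform mixture on $S$ has MV accuracy in $I_S$ at least*

$$\frac12+\frac{\exp\bigl(-10k^2/(\delta^2N)\bigr)}{20\sqrt k}-e^{-N/7}.$$

*Proof.* Let $G(v)$ be the mean output of MV on $N$ independent signs of mean $v$. If $N$ is even, deleting a random vote breaks ties uniformly and preserves strict majorities. We may therefore use $2\nu$ votes, where $2\nu$ is the largest odd integer not exceeding $N$.

Generate each vote by comparing $v$ with a uniform variable on $[-1,1]$. Then $G(v)=\mathbb E\operatorname{sign}(v-Z)$, where $Z$ is the median of these variables. Its density is proportional to $(1-z^2)^{\nu-1/2}$.

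We use standard facts about the Bessel function $J_\nu$ and its positive zeros $j_1<j_2<\cdots$ (Watson 1944, Chapters 3, 13 and 15). The characteristic function of $Z$ is

$$\varphi(\omega)=\Gamma(\nu+1)(2/\omega)^\nu J_\nu(\omega)=\prod_i\bigl(1-\omega^2/j_i^2\bigr).$$

Also, $j_1>\nu$, $\sum_ij_i^{-2}=1/(4\nu+4)$ and $|J_\nu|\le1$.

The product shows that $\varphi$ is nonnegative and decreasing on $[0,j_1]$. The inequality $1-u\ge e^{-2u}$ for $u\le1/2$ gives the first bound below, and Stirling's formula gives the second:

$$\varphi(\omega)\ge e^{-\omega^2/N}\quad(0\le\omega\le N/5),\qquad \int_{j_1}^\infty\frac{|\varphi(\omega)|}{\omega}\,d\omega\le\Gamma(\nu)(2/\nu)^\nu\le e^{-N/7}.\tag{3}$$

By Fourier inversion, $G(v)=\frac2\pi\int_0^\infty\varphi(\omega)\sin(\omega v)\,d\omega/\omega$. Put $s=\sum_{p\in S}\sigma_p$, so that each vote has mean $\delta s/k$ given $\sigma$. Since $\mathbb E[\chi_Se^{iws}]=(i\sin w)^k$, we have $\mathbb E[y\sin(ws)]=\sin^kw$. Therefore

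$$\mathbb E[y\,G(\delta s/k)]=\frac2\pi\int_0^\infty\varphi(kw/\delta)\frac{\sin^kw}{w}\,dw.$$

Replace $\varphi(kw/\delta)$ by $\varphi_+(w)=\varphi(kw/\delta)\mathbf 1\{kw/\delta\le j_1\}$. By (3), this changes the right side by at most $e^{-N/7}$.

The function $\varphi_+$ is nonnegative and nonincreasing, and $k$ is odd. Hence every period $[2j\pi,(2j+2)\pi]$ contributes a nonnegative amount to the integral. The first period contributes at least

$$\int_0^\pi\varphi_+(w)\Bigl(\frac1w-\frac1{w+\pi}\Bigr)\sin^kw\,dw\ \ge\ \frac{\varphi_+(\pi)}{2\pi}\int_0^\pi\sin^kw\,dw\ \ge\ \frac{\varphi_+(\pi)}{2\pi\sqrt k}.$$

The last step uses $\sin^kw\ge1/2$ for $|w-\pi/2|\le k^{-1/2}$.

Finally, $\pi k/\delta\le N/5$, so (3) gives $\varphi_+(\pi)\ge\exp(-10k^2/(\delta^2N))$. The accuracy equals $\frac12+\frac12\mathbb E[y\,G(\delta s/k)]$, and $2\pi^2<20$. ∎

**Lemma 2.** *Consider any learner with $n$ queries and at most $B$ calls per query. Let $\mathrm{Acc}_S$ be the expected accuracy of its strategy when it is trained and tested on $I_S$. Then*

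$$\operatorname{avg}_S\mathrm{Acc}_S\le\frac12+n\Bigl(\frac{eB\delta^2}{P}\Bigr)^{k/2}+\Bigl(\frac kP\Bigr)^{k/2}.$$

*Proof.* We may assume that every query receives exactly $B$ calls. The transcript includes the gold answers and the learner's random bits. Let $\mathbb E_0$ denote expectation when training on $I_0$.

Under $I_0$, each call contributes a likelihood factor that involves a single hidden sign. The signs $\sigma_{x,p}$ are therefore independent given any partial transcript. Let $\beta_{x,p}$ be their posterior means.

A call changes only one of these means. It returns $v\in\{\pm1\}$ with probability $(1+v\delta\beta)/2$ and replaces $\beta$ by $\beta'=(\beta+v\delta)/(1+v\delta\beta)$. If $|\beta|=1$, nothing changes. Otherwise, conditionally on the past,

$$\mathbb E_0[\beta'^2]-\beta^2=\frac{\delta^2(1-\beta^2)^2}{1-\delta^2\beta^2}\le\delta^2.$$

Fix a query $x$. Let $E_j(t)$ be the expectation of $\sum_{|U|=j}\prod_{p\in U}\beta_{x,p}^2$ after the $t$-th call on $x$. This sum is affine in each $\beta_{x,p}^2$, with a nonnegative slope that is at most the corresponding sum of order $j-1$. Calls on other queries do not change it. Thus

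$$E_j(t+1)\le E_j(t)+\delta^2E_{j-1}(t).$$

We have $E_0(t)=1$, and $E_j(0)=0$ for $j\ge1$. Induction gives $E_k(B)\le\binom Bk\delta^{2k}$.

Write $\beta_{x,S}=\prod_{p\in S}\beta_{x,p}$ at the end of training. By Cauchy–Schwarz,

$$\operatorname{avg}_S\mathbb E_0|\beta_{x,S}|\le\left(\binom Bk\delta^{2k}\Big/\binom Pk\right)^{1/2}\le\Bigl(\frac{eB\delta^2}{P}\Bigr)^{k/2}.\tag{4}$$

The law of $(\sigma,y)$ under $I_S$ has density $1+(-1)^{(k-1)/2}y\chi_S(\sigma)$ relative to its law under $I_0$. By posterior independence, the likelihood ratio of the transcript is

$$\mathrm{LR}_S=\prod_x\bigl(1+(-1)^{(k-1)/2}y_x\beta_{x,S}\bigr)\ge1-\sum_x|\beta_{x,S}|.$$

The total variation distance between the two transcript laws is $\mathbb E_0(1-\mathrm{LR}_S)_+$. By (4), its average over $S$ is at most $n(eB\delta^2/P)^{k/2}$. At this cost, we may assume that the learner is trained on $I_0$, so that its strategy does not depend on $S$.

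Fix that strategy. We may assume it answers $\pm1$. Let $F(\sigma)\in[-1,1]$ be its mean answer given $\sigma$. Its accuracy on $I_S$ is at most $\frac12+\frac12|\mathbb E[F\chi_S]|$. By Parseval's identity,

$$\operatorname{avg}_S|\mathbb E[F\chi_S]|\le\binom Pk^{-1/2}\le(k/P)^{k/2}.\qquad∎$$

**Lemma 3.** *Let $\varepsilon$ be sufficiently small, and suppose $\max(m,\ell)\le N\le\varepsilon^{-3}$. Let $f$ be a $[0,1]$-valued function of $m$ counts, and put $\Phi(u)=\mathbb Ef(\mathrm{Mult}(N,u))$. For every integer $k\ge20\sqrt{m\ell N}$ there is a function $h:[m]^k\to\mathbb R$ such that*

$$\|h\|_\infty\le e^{70m\ell N/k},\qquad \bigl|\mathbb E_{u^{\otimes k}}h-\Phi(u)\bigr|\le\varepsilon/4\quad\text{for all }u\in\Delta_m.$$

*Proof.* If $k\ge N$, apply $f$ to the first $N$ symbols. Assume from now on that $k<N$.

Write $\rho_j(\lambda)=e^{-\lambda}\lambda^j/j!$. The Laguerre polynomials $L_j$ are orthonormal for the weight $e^{-w}$ on $[0,\infty)$. For $w,\lambda\ge0$ they satisfy (Szegő 1975, §5.1 and §7.21)

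$$|L_j(w)|\le e^{w/2},\qquad \sum_j\rho_j(\lambda)L_j(w)=J_0(2\sqrt{\lambda w}).\tag{5}$$

Hence $\rho_j(\lambda)=\int_0^\infty e^{-w}L_j(w)J_0(2\sqrt{\lambda w})\,dw$.

Put $\theta=k/(4N)$ and define

$$\psi_j(Y)=\int_0^{30\ell}e^{-w}L_j(w)L_Y(w/\theta)\,dw.$$

If $Y\sim\mathrm{Poi}(\theta\lambda)$, then (5) gives $\mathbb EL_Y(w/\theta)=J_0(2\sqrt{\lambda w})$. Together with $|J_0|\le1$, this yields

$$|\mathbb E\psi_j(Y)-\rho_j(\lambda)|\le2\varepsilon^{15},\qquad|\psi_j|\le2e^{60\ell N/k}.$$

A multinomial vector is a vector of independent Poisson variables conditioned on their sum. Thus

$$\Phi(u)=\frac1{\rho_N(N)}\sum_{j_1+\dots+j_m=N}f(\mathbf j)\prod_{a=1}^m\rho_{j_a}(Nu_a),\qquad\rho_N(N)\ge\frac1{3\sqrt N}.$$

Define $\tilde h(Y_1,\dots,Y_m)$ by replacing each $\rho_{j_a}(Nu_a)$ with $\psi_{j_a}(Y_a)$. For independent $Y_a\sim\mathrm{Poi}(ku_a/4)$,

$$|\mathbb E\tilde h-\Phi(u)|\le3\sqrt N\Bigl[\bigl(1+2(N+1)\varepsilon^{15}\bigr)^m-1\Bigr]\le\varepsilon/8.$$

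Moreover,

$$\|\tilde h\|_\infty\le3\sqrt N\,(2N+2)^m\,e^{60m\ell N/k}\le e^{70m\ell N/k}.$$

The $Y_a$ can be realized as the symbol counts among the first $K\sim\mathrm{Poi}(k/4)$ draws from $u$. Let $h$ be the average of $\tilde h(Y)\mathbf 1\{K\le k\}$ over $K$. It depends only on the first $k$ draws. Since $\Pr(K>k)\le e^{-k/2}$ and $k^2\ge400m\ell N$, the truncation adds a bias of at most

$$e^{70m\ell N/k-k/2}\le e^{-k/4}\le\varepsilon^5\le\varepsilon/8.\qquad∎$$

*Proof of Theorem 1.* Take $C$ large and $c$ small. Then $\varepsilon$ is small, $\ell$ is large, $\ell\le d/7$, and $m\le N\le\varepsilon^{-3}$. Put $z=P/B$.

*Lower bound.* Set

$$\delta^2=\min(1,z/e^3),\qquad A=\max\bigl(e,\sqrt{z/e}\bigr),$$

so that $eB\delta^2/P=A^{-2}$. Since $N\le B\le NP$, we have $e^{-3}\le\delta^2N\le d$. In particular, $\delta\sqrt{N\ell}/10\ge1$. Let $k$ be the largest odd integer not exceeding this number. Then

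$$k\ge\frac{\delta\sqrt{N\ell}}{30},\qquad k\le\frac{\delta N}{16},\qquad\frac kP\le\frac d{10P}\le A^{-2}.$$

We also have $\sqrt k\le\varepsilon^{-3/4}\ell^{1/4}$ and $e^{-N/7}\le\varepsilon$. By Lemma 1, every $I_S$ has a mixture with accuracy at least

$$\frac12+\frac{\varepsilon^{0.85}}{20\,\ell^{1/4}}-\varepsilon\ \ge\ \frac12+3\varepsilon.$$

By Lemma 2, the learner has accuracy at most $\frac12+(n+1)A^{-k}$ on some $I_S$. Error at most $\varepsilon$ therefore requires $n+1\ge2\varepsilon A^k$, and hence $n\ge\varepsilon A^k$.

If $z\le e^3$, then $\delta\log A=e^{-3/2}\sqrt z$. If $z>e^3$, then $\delta=1$ and $A^2\ge1+\sqrt z$. In both cases $\delta\log A\ge\frac15\log(1+\sqrt z)$. Thus $k\log A\ge\Lambda/150$, which proves the lower bound.

*Upper bound.* Now let $k$ be given by (1). The assumption $m\ell\le cd$ implies $k\le21\sqrt{cNB}\le B/2$. Since $B\le NP$, we also have $k\le N^{3/2}\le\varepsilon^{-5}$. By (2),

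$$q=\prod_{i=0}^{k-1}\frac{B-i}{B+P-1-i}\ge(1+2z)^{-k}.$$

Apply Lemma 3 with $f$ equal to the probability that MV selects symbol $1$ given the counts. Let $H(\mathbf p)$ be the mean of $h$ on separate calls to $p_1,\dots,p_k$, all made on one random query.

Given the query, calls whose prompts are drawn independently from $\mu$ have i.i.d. answers. Lemma 3 therefore gives

$$\Bigl|Q(\mu)-\sum_{\mathbf p}\mu_{p_1}\cdots\mu_{p_k}H(\mathbf p)\Bigr|\le\varepsilon/4\qquad\text{for all }\mu.$$

The allocation is independent of the query. Each record in Algorithm 1 thus has mean $H(\mathbf p)$ and absolute value at most $\|h\|_\infty/q$. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\max_{\mathbf p}|\hat H(\mathbf p)-H(\mathbf p)|\le\frac{\|h\|_\infty}{q}\sqrt{\frac{2\log(2P^k)}n}.$$

This is at most $\varepsilon/4$ once

$$n\ge32\,\varepsilon^{-2}\log(2P^k)\,(\|h\|_\infty/q)^2.$$

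In that case $\mathbb E\sup_\mu|\hat Q(\mu)-Q(\mu)|\le\varepsilon/2$, so the returned mixture has expected error at most $\varepsilon$. Finally,

$$\log\frac{\|h\|_\infty}q\le\frac{70m\ell N}k+k\log(1+2z).$$

The right side is $O(\sqrt{m\ell Nz})$ for $z\le1$ and $O(\sqrt{m\ell N}\log(1+2z))$ for $z>1$. Both are $O(\sqrt m\,\Lambda)$. ∎

*Proof of Corollary 2.* Take $B=N$ and $\delta^2=\min(1,P/(e^3N))$. Let $k$ be the largest odd integer not exceeding $\delta\sqrt N$, so that $k=\Theta(\sqrt d)$. By Lemma 1, the best mixture in each $I_S$ has accuracy at least $\frac12+\Omega(d^{-1/4})$.

In each round, the learner uses a strategy trained on fewer than $T$ queries. By Lemma 2, its accuracy in that round, averaged over $S$, is at most $\frac12+Te^{-k}$. For small $c$, the term $Te^{-k}$ is $o(d^{-1/4})$. Sum over rounds and choose an $S$ on which the regret is at least its average. ∎

## Appendix B: Proof of Theorem 2

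Let $k$ be odd and tend to infinity. Let $r$ be the least odd integer that is at least $\sqrt k\log k$. Put

$$W=(2k)^r,\qquad N=kW^2,\qquad M=(rN)^2.$$

Each query has a hidden uniform vector $\sigma\in\{\pm1\}^M$. For every sign $a$ and every $U\subseteq[M]$ with $|U|\le r$, there is a prompt that always answers $a\chi_U(\sigma)$. Thus $N\le P\le M^{2r}$. For each $k$-set $S\subseteq[M]$, instance $I_S$ has gold answer $y=\chi_S(\sigma)$. In $I_0$, the gold answer is independent and uniform.

*A good mixture.* Put $s=\sum_{i\in S}\sigma_i$ and

$$R(s)=\prod_{|j|\le(r-1)/2}(s-2j).$$

As $s$ runs through the odd integers in $[-r,r]$, both $R(s)$ and $y$ alternate in sign, and $|R(s)|\ge1$. After negating $R$ if necessary, we have $yR(s)\ge1$ whenever $|s|\le r$.

Expand $R(s)$ in the monomials $\chi_U$. The expansion has degree at most $r$, and its coefficients have total absolute value at most $(k+r)^r\le W$. Weight the correspondingly signed prompts in proportion to these absolute values.

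Whenever $|s|\le r$, a vote from this mixture has mean at least $1/W$ in the direction of $y$. Applying Hoeffding's inequality to $s$ and to the votes, the MV error is at most

$$2e^{-r^2/(2k)}+e^{-N/(2W^2)}=o(1).$$

*The learner.* Strengthen each call so that it reveals $\sigma_i$ for every $i\in U$. The learner then sees at most $rN=\sqrt M$ coordinates on each query. Under $I_0$, the unseen coordinates remain independent and uniform.

As in Lemma 2, the likelihood ratio of the transcript is

$$\prod_x\bigl(1+y_x\,\mathbb E_0[\chi_S(\sigma_x)\mid\text{transcript}]\bigr).$$

It equals $1$ unless all of $S$ was revealed on some query. A set of at most $\sqrt M$ coordinates contains at most an $M^{-k/2}$ fraction of all $k$-sets. The total variation distance from the transcript law under $I_0$, averaged over $S$, is therefore at most $nM^{-k/2}$.

The Parseval step of Lemma 2 now gives

$$\operatorname{avg}_S\mathrm{Acc}_S\le\frac12+nM^{-k/2}+\binom Mk^{-1/2}.$$

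This is $\frac12+o(1)$ whenever $n\le M^{k/4}$, and $M^{k/4}\ge P^{k/(8r)}$. Since $\log P=O(k\log^3k)$ and $k/r=\Theta(\sqrt k/\log k)$, we have $k/(8r)\ge(\log P)^{0.49}$ for large $k$. ∎

## Appendix C: Proof of Theorem 3

**Lemma 4.** *The function $Q_x$ is concave on $\Delta_P$. For every $u\in\Delta_P$,*

$$Q_{x_t}(u)-Q_{x_t}(\mu_t)\le\mathbb E\bigl[\langle g_t,u-\mu_t\rangle\mid\mu_t\bigr].$$

*Proof.* On query $x$, let $S_p(v)$ be the probability that prompt $p$ scores more than $v$, and let $\bar\kappa_p$ be its mean cost. Then

$$Q_x(\mu)=\int_0^1\Bigl[1-\bigl(1-\langle\mu,S(v)\rangle\bigr)^N\Bigr]dv-N\langle\mu,\bar\kappa\rangle,$$

which is concave. Its partial derivative in $\mu_p$ is

$$N\int_0^1S_p(v)\bigl(1-\langle\mu,S(v)\rangle\bigr)^{N-1}dv-N\bar\kappa_p=N\,\mathbb E[a_1\mid p_1=p]-1.$$

By symmetry of the calls, $\mathbb E[g_t\mid\mu_t]=\nabla Q_{x_t}(\mu_t)+\mathbf 1$. Since $\langle\mathbf 1,u-\mu_t\rangle=0$, concavity gives the claim. ∎

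**Lemma 5.** *On every run of Algorithm 2 and for every $u\in\Delta'$,*

$$\sum_t\langle g_t,u-\mu_t\rangle\le12\sqrt{PT}.$$

*Proof.* The credits are nonnegative and sum to at most $2$. Hence $g_t\ge0$ and $\langle g_t,\mu_t\rangle\le2$. Put $\zeta_p=\eta g_{t,p}\sqrt{\mu_{t,p}}$. Since $\mu_{t,p}\ge1/T$, we have $\zeta_p\le2\eta\sqrt T=1/2$.

The function $D$ is the Bregman divergence of $-2\sum_p\sqrt{\mu_p}$. The three-point identity and the Pythagorean inequality for Bregman projections give

$$\eta\langle g_t,u-\mu_t\rangle\le D(u,\mu_t)-D(u,\mu_{t+1})+D(\mu_t,\tilde\mu).$$

Let $\bar g_t=\langle g_t,\mu_1\rangle=\frac1P\sum_pg_{t,p}$. Using $\mu_{t,p}g_{t,p}\le2$ and then Cauchy–Schwarz,

$$D(\mu_t,\tilde\mu)=\sum_p\frac{\sqrt{\mu_{t,p}}\,\zeta_p^2}{1-\zeta_p}\le4\eta^2\sum_p\sqrt{\mu_{t,p}}\,g_{t,p}\le4\eta^2\sqrt{2P\bar g_t}.$$

Summing over $t$ yields

$$\sum_t\langle g_t,u-\mu_t\rangle\le4\sqrt T\,D(u,\mu_1)+\sum_t\sqrt{2P\bar g_t/T}.\tag{6}$$

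An individual $\bar g_t$ can be large, but (6) itself bounds their sum. Take $u=\mu_1$, and use $P\le T$ and $\sqrt{2\bar g_t}\le\bar g_t/2+1$. This gives $\sum_t\bar g_t\le3T+\frac12\sum_t\bar g_t$, so $\sum_t\bar g_t\le6T$.

By Cauchy–Schwarz, the last sum in (6) is therefore at most $\sqrt{12PT}$. Also $D(u,\mu_1)\le2\sqrt P$ for every $u\in\Delta_P$. The lemma follows because $8+\sqrt{12}<12$. ∎

*Proof of Theorem 3.* Given $\mu\in\Delta_P$, put $u=(1-P/T)\mu+(P/T)\mu_1\in\Delta'$. Each $Q_x$ is concave with values in $[-1,1]$, so $Q_x(\mu)-Q_x(u)\le2P/T$. By Lemmas 4 and 5, the regret is at most $12\sqrt{PT}+2P\le14\sqrt{PT}$.

For independent queries, run the algorithm with $T=\lceil196P/\varepsilon^2\rceil$ and return the average iterate. By concavity, its expected error is at most $\varepsilon$.

For the lower bound, use identical queries, zero costs and Bernoulli scores. Put $\gamma=64\varepsilon\le1$. In a reference instance, every prompt succeeds with probability $1/(4N)$. In instance $p$, prompt $p$ instead succeeds with probability $(1+\gamma)/(4N)$. There,

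$$Q(\mu)=1-\Bigl(1-\frac{1+\gamma\mu_p}{4N}\Bigr)^N.$$

Its derivative in $\mu_p$ is at least $\gamma/8$, so the error of $\mu$ is at least $\gamma(1-\mu_p)/8$.

Each call to $p$ contributes at most $\gamma^2/(2N)$ to the Kullback–Leibler divergence from the reference transcript law to that of instance $p$. There are at most $nN$ calls, so these divergences sum over $p$ to at most $n\gamma^2/2$. Writing $\mathbb E_p$ for expectation in instance $p$, Pinsker's and Jensen's inequalities give

$$\frac1P\sum_p\mathbb E_p[\hat\mu_p]\le\frac1P+\sqrt{\frac{n\gamma^2}{4P}}.$$

If $n\le P/(4\gamma^2)$, the right side is at most $3/4$. Some instance then has expected error at least $\gamma/32=2\varepsilon$. Hence $n_{\mathrm{BoN}}(N,\varepsilon)=\Omega(P/\varepsilon^2)$. ∎
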